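# The number of gradient signs needed to minimize a smooth strongly convex function

Claude

*Autonomous unpublished manuscript*

**Abstract**

The number of signs of partial derivatives needed to locate a minimizer within $\varepsilon$ is determined up to an additive constant. The dimension $n\ge2$ is fixed, the minimizer lies in the unit cube, and the Hessian is Lipschitz continuous with eigenvalues in a fixed interval $[1,\kappa]$, $\kappa>1$. The number is

$$n\log_2(1/\varepsilon)+d\log_2\log_2(1/\varepsilon)+O(1),\qquad d=\tfrac12(n-1)(n+2).$$

The second term is the cost of not knowing the Hessian. The lower bound holds already for quadratic functions and for randomized methods. It is attained by a deterministic method that tolerates imprecise values.

If signs of arbitrary directional derivatives, or comparisons of function values, are allowed, the same formula holds with $d=\frac12n(n-1)$. For coordinate signs, $d$ is also determined for Hessians with a connected sparsity graph and for the corresponding strongly monotone systems of equations.

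*Keywords:* Dimension-reducing method; Bisection method; Imprecise gradient values; Comparison oracle; Lower bounds

*AMS classification:* 65K10; 90C25; 65H10; 68Q17

## 1. Introduction

Consider the computation of the minimizer of a function

$$f:\mathbb R^n\to\mathbb R \tag{1.1}$$

when the signs of its derivatives can be trusted but their values cannot. For $n=1$, bisection produces one binary digit of the minimizer per sign, and this is optimal [13].

The dimension-reducing method of Grapsa and Vrahatis [6], which builds on [5], carries bisection into $\mathbb R^n$. Each iteration solves $n$ one-dimensional equations to an accuracy $\delta$, using about $n\log_2(1/\delta)$ signs. The roots are then combined through a matrix of ratios of second derivatives, which is computed from numerical values. The tables of [6] record the number of signs used. It is natural to ask how small this number can be when the matrix, too, has to come from signs, and how much the symmetry of the Hessian helps.

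A counting argument shows that $n\log_2(1/\varepsilon)-O(1)$ signs are needed for accuracy $\varepsilon$. For bounds of this order in related models see [7, 14]. Recently, Anikin et al. [1] studied the halving of a box according to the gradient signs at its centre. They proved it optimal on a class of sign-consistent functions, and showed that for a quadratic function it succeeds from every box only if the Hessian is diagonal. Their lower bounds use spherical quadratics, whose Hessian is known. Methods of polynomial complexity based on directional signs and comparisons are given in [9]. For convex feasibility problems without smoothness, lower bounds quadratic in $n$ are proved in [2]. To our knowledge, no bound beyond the counting bound was known for smooth functions of fixed dimension and condition number.

In this paper we show that, for strongly convex functions with fixed $n\ge2$ and fixed bounds on the Hessian and on its Lipschitz constant, the least possible number of signs is

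$$n\log_2(1/\varepsilon)+d\log_2\log_2(1/\varepsilon)+O(1),\qquad\varepsilon\to0, \tag{1.2}$$

and we determine $d$ for several kinds of signs. Equivalently, the best error that can be guaranteed with $T$ signs lies between two constant multiples of

$$T^{d/n}\,2^{-T/n}. \tag{1.3}$$

Thus the rate of one digit per sign cannot be attained with a bounded loss in any dimension $n\ge2$, even for quadratics with condition number close to one.

The reason is that a method which locates the minimizer cannot avoid learning part of the Hessian, and the signs that carry this information are lost for the minimizer. The second term of (1.2) resembles the cost of unknown parameters in universal coding [12]. Parameter uncertainty is also known to raise the data rate needed for stabilization [11]. Here, however, the method chooses its own questions, and $d$ can be smaller than the number of unknown parameters.

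In Section 2 we state the problems and give a method that attains (1.2). In Section 3 we study how perturbations of the Hessian tilt the hyperplanes defined by the questions. Section 4 contains the lower bound. Finite differences and examples are treated in Section 5, which is followed by concluding remarks.

## 2. A sign method and its convergence

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $e_1,\dots,e_n$ for the coordinate vectors. We put $\operatorname{sgn}0=1$ and $b=\log_2(1/\varepsilon)$. We fix $n\ge2$, $\kappa>1$, $L\ge0$ and a connected graph $G$ on $\{1,\dots,n\}$ with $m$ edges. Unless otherwise indicated, the positive constants $C,c$ and those in $O(\cdot)$ depend only on these data. They may change from line to line.

A matrix has *pattern* $G$ if its nonzero off-diagonal entries occur only on edges of $G$. Let $\mathscr M$ be the set of matrices $H$ with pattern $G$ such that $\|H\|\le\kappa$ and $\langle Hv,v\rangle\ge\|v\|^2$ for all $v$. Let $\mathscr F$ be the set of $C^1$ mappings $g:\mathbb R^n\to\mathbb R^n$ such that $g'(x)\in\mathscr M$ for all $x$, $g'$ is $L$-Lipschitz, and the unique zero $x^*$ of $g$ lies in $[0,1]^n$.

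A *question* is a pair $(v,x)$ with $v\neq0$, and its answer is $\operatorname{sgn}\langle v,g(x)\rangle$. A method chooses its questions adaptively, with $x$ anywhere in $\mathbb R^n$. It *succeeds* if its output is within $\varepsilon$ of $x^*$. We consider three problems.

| Problem | Mappings $g\in\mathscr F$ | Permitted $v$ | Coefficient $d$ |
|---|---|---|---|
| A | gradients $g=\nabla f$ | $e_1,\dots,e_n$ | $m+n-1$ |
| B | all | $e_1,\dots,e_n$ | $2m$ |
| C | gradients, with $G$ complete | all $v\ne0$ | $n(n-1)/2$ |

In this section we allow an answer to be wrong whenever $|\langle v,g(x)\rangle|\le\eta\|v\|$, where $\eta\geq0$ is a tolerance. We say that $\sigma=\pm1$ is the sign of $\xi$ *up to* $\phi$ if it is correct whenever $|\xi|>\phi$. In that case

$$|\xi|\le r\quad\Longrightarrow\quad|\xi-\sigma r/2|\le r/2+\phi. \tag{2.1}$$

Put $H=g'(x^*)$ and $A=[a_{ij}]=[H_{ij}/H_{ii}]$. We call $A$ the *normalized matrix* of $H$. Then $1\le H_{ii}\le\kappa$, $\|A\|\le\kappa$, $\|A^{-1}\|\le\kappa$, and

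$$g(x)=H(x-x^*)+O(\|x-x^*\|^2).$$

In Problems A and B put $U=A^{-1}$. In Problem C let $U$ be the unit upper triangular matrix for which $D=U^THU$ is diagonal; here $1\le D_{ii}\le\kappa$. In all cases $\|U\|,\|U^{-1}\|\le C$.

The method keeps a point $x$ and a number $r\le1$ such that

$$\|y\|_\infty\le r,\qquad y=U^{-1}(x-x^*). \tag{2.2}$$

It uses two kinds of steps.

*The point step.* Suppose that we have a matrix $\hat U$ with $\|\hat U-U\|\le\delta\le1$. For each $i$ ask $(e_i,x)$ in Problems A and B, and $(\hat Ue_i,x)$ in Problem C. The quantity tested is $H_{ii}y_i+O(r^2)$ or $D_{ii}y_i+O(\delta r+r^2)$, respectively. So the answer $\sigma_i$ is the sign of $y_i$ up to $C(\delta r+r^2+\eta)$. Put

$$x^+=x-\tfrac r2\,\hat U\sigma. \tag{2.3}$$

Then $y^+=y-\frac r2\sigma+O(\delta r)$. By (2.1), relation (2.2) holds for $x^+$ with

$$r^+=r/2+C(\delta r+r^2+\eta). \tag{2.4}$$

*The matrix step.* Let $h=\sqrt r$ and suppose that $\eta\le r$. In Problems A and B, let $t$ be an estimate of an off-diagonal entry with $|a_{ij}-t|\le\rho\le\kappa$. We have

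$$g_i\big(x+h(e_j-te_i)\big)=hH_{ii}\big(a_{ij}-t+O(\sqrt r)\big).$$

Ask for the sign $\sigma$ of this quantity. By (2.1), the new estimate $t+\sigma\rho/2$ has error at most $\rho/2+C\sqrt r$.

In Problem C, let $\hat U=U(I+N)$, where $N$ is strictly upper triangular and $|N_{ij}|\le\rho\le1$. For $i<j$,

$$\langle\hat Ue_i,g(x+h\hat Ue_j)\rangle=h\big[(I+N)^TD(I+N)\big]_{ij}+O(r)=h\big(D_{ii}N_{ij}+O(\rho^2+\sqrt r)\big).$$

Ask for these $d$ signs, collect them in a strictly upper triangular matrix $\Sigma$, and replace $\hat U$ by $\hat U(I-\frac\rho2\Sigma)$. Then $N$ becomes $N-\frac\rho2\Sigma+O(\rho^2)$. In all three problems, therefore, one question per entry replaces the error bound $\rho$ by at most

$$\rho^+=\rho/2+C(\rho^2+\sqrt r). \tag{2.5}$$

The method works in stages $k=k_0,k_0+1,\dots$, where $k_0$ is a large constant. Put

$$\theta_k=2-2^{-k/4},\qquad r_k=\theta_k8^{-k},\qquad\rho_k=\theta_k2^{-k}.$$

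At the start of stage $k$ we require that

$$\text{(2.2) holds with } r=r_k,\text{ and every tracked entry has error at most }\rho_k. \tag{2.6}$$

In Problem C the *tracked entries* are the $N_{ij}$ with $i<j$, whose errors are $|N_{ij}|$. In Problem B they are the $2m$ off-diagonal entries of $A$ on edges of $G$.

In Problem A we track $a_{ij}$ for every edge with $i<j$, and denote its estimate by $t_{ij}$. We track the reverse entry $a_{ji}$ only on a forest, which is built as follows. An edge is *marked* at the first stage $k$ at which $|t_{ij}|\ge2^{2-k}$. The newly marked edges are inspected in decreasing order of $|t_{ij}|$. Each is added to the forest unless it closes a cycle. Thus at most $m+n-1=d$ entries are ever tracked.

An edge left unmarked at stage $k$ has $|a_{ij}|\le6\cdot2^{-k}$. Hence an edge added to the forest at a stage $k>k_0$ has $|a_{ji}|\le12\kappa2^{-k}$. Starting from the estimate $0$, a bounded number of matrix steps then brings the error in $a_{ji}$ below $\rho_k$. This happens at most $n-1$ times.

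In Problems A and B we choose any $\hat H\in\mathscr M$, symmetric in Problem A, whose normalized matrix $\hat A$ agrees with the current estimates within $\rho_k$. Such a matrix exists, since $H$ is one. We put $\hat U=\hat A^{-1}$.

**Lemma 2.1.** *If (2.6) holds, then $\|\hat U-U\|\le C2^{-k}$, with $C$ independent of $k$ and $k_0$.*

**Proof.** This is immediate in Problems B and C. In Problem A it suffices to bound $|\hat a_{ji}-a_{ji}|$ for edges $i<j$ outside the forest. Put $q_{ij}=H_{ii}/H_{jj}\in[1/\kappa,\kappa]$, and define $\hat q_{ij}$ likewise. By symmetry, $a_{ji}=q_{ij}a_{ij}$ and $\hat a_{ji}=\hat q_{ij}\hat a_{ij}$. On an unmarked edge all four entries are therefore $O(2^{-k})$. In general,

$$\hat a_{ji}-a_{ji}=\hat q_{ij}(\hat a_{ij}-a_{ij})+(\hat q_{ij}-q_{ij})a_{ij}. \tag{2.7}$$

On a forest edge this gives $|\ln(\hat q_{ij}/q_{ij})|\le C\rho_k/|a_{ij}|$.

Let $e$ be a marked edge outside the forest, and write $a_e$ for its tracked entry. The ends of $e$ are joined by a path of forest edges $e'$ that were inspected before $e$. Each of them satisfies $|a_{e'}|\ge|a_e|/3$. Indeed, if both were marked at the same stage, then at that stage

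$$|a_{e'}|\ge|t_{e'}|/2\ge|t_e|/2\ge|a_e|/3.$$

If $e'$ was marked at an earlier stage $l$, then $|a_{e'}|\ge2^{1-l}$ and $|a_e|\le6\cdot2^{-l}$.

The numbers $\ln(\hat q_{ij}/q_{ij})$ add along paths. Hence $|\hat q_e-q_e|\,|a_e|\le C\rho_k$, and (2.7) completes the proof. $\square$

The method is summarized below, where $C_0$ is a large integer constant.

**Algorithm 1. Sign method**

1. Input $\varepsilon$. Set $k=k_0$ and $k_1=\lceil\log_2b\rceil$.
2. Find a point and estimates that satisfy (2.6), as in the proof below.
3. In Problem A, update the forest. Form $\hat U$.
4. If $k=k_1$, go to Step 7.
5. Apply three point steps, and then one matrix step to each tracked entry, using $h=\sqrt{r_k}$.
6. Replace $k$ by $k+1$ and return to Step 3.
7. Apply $\lceil b\rceil-3k_1+C_0$ point steps.
8. Output $x$.

**Theorem 2.2.** *In each of Problems A, B and C, for all sufficiently small $\varepsilon$ and $\eta\le c\varepsilon$, Algorithm 1 succeeds after at most*

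$$n\log_2(1/\varepsilon)+d\log_2\log_2(1/\varepsilon)+C$$

*questions.*

**Proof.** We first show that Step 2 needs only a bounded number of questions. Fix $\gamma>0$; we may assume $\eta\le\gamma$. Take a finite set of points such that every point of the unit cube is within $\gamma$ of one of them. For each of these points $x$ and each $i$, ask for the signs of $g_i(x\pm se_i)$, where $s=(\kappa+2)\gamma$.

Since $\partial_ig_i\ge1$, a point within $\gamma$ of $x^*$ gives the answers $\pm1$, respectively, for all $i$. Conversely, any point that gives these answers satisfies $|g_i(x)|\le\kappa s+\eta$ for all $i$. It therefore has $\|x-x^*\|\le\|g(x)\|\le C\gamma$.

So $x^*$ can be found to any fixed accuracy at bounded cost. Matrix steps for $A$, started from $t=0$ and $\rho=\kappa$, then give all entries of $A$ to any fixed accuracy. In Problem C this also gives $U$. Indeed, $U$ is determined by the condition that $AU$ be lower triangular, and it depends continuously on $A$ in the compact set of possible normalized matrices.

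Next, (2.6) is preserved. For small $\varepsilon$ we have $\eta\le16^{-k_1}$. By Lemma 2.1, (2.4) and (2.5), Step 5 produces the bounds

$$r_k/8+C16^{-k}\qquad\text{and}\qquad\rho_k/2+C2^{-3k/2}.$$

Since $\theta_{k+1}-\theta_k\ge c2^{-k/4}$, these are at most $r_{k+1}$ and $\rho_{k+1}$ if $k_0$ is large enough.

In Step 7 we have $\delta\le C/b$ and $r\le1/b$. Thus (2.4) gives

$$r^+\le\tfrac12(1+C/b)r+C\eta.$$

For large $b$ there are at most $b$ such steps. The final value of $r$ is therefore at most $C2^{-C_0}\varepsilon+C\eta$. The output is within $\varepsilon$ of $x^*$ if $C_0$ is large and $\eta/\varepsilon$ is small.

The number of questions is at most

$$(3n+d)k_1+n(b-3k_1)+O(1)=nb+d\log_2b+O(1).\qquad\square$$

**Remark 2.3.** Suppose that the signs are exact and that $g'(x)$ can be evaluated free of charge, as when the matrix of [6, (2.6)] is formed from second derivatives. Then we may take $\delta=O(r)$ in every point step, and $nb+O(1)$ signs suffice. Counting the possible outputs for one fixed Jacobian shows that this many are needed. By Theorem 4.3 below, the values of $g'$ are thus worth exactly $d\log_2b+O(1)$ signs.

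## 3. Perturbations of the Hessian

The lower bound uses the affine mappings

$$g(x)=H(x-z),\qquad z\in[0,1]^n,\quad H\in\mathscr H. \tag{3.1}$$

Here $\mathscr H$ is a small closed ball about $H_0=\frac{1+\kappa}2(I+\tau W)$ in the affine space $H_0+S$. The matrix $W$ is the adjacency matrix of $G$, and $\tau>0$ is a small constant. The linear space $S$ consists of

- the symmetric matrices $\Delta$ with pattern $G$ and $\Delta_{11}=0$, in Problem A;
- the matrices with pattern $G$ and zero diagonal, in Problem B;
- all symmetric matrices, in Problem C.

Put $\nu=\dim S$. Then $\nu=d$ in Problems A and B, and $\nu=d+n$ in Problem C. We take $\tau$ and then the radius so small that $\mathscr H\subset\mathscr M$ and $\operatorname{diam}\mathscr H\le1$. One further smallness condition is imposed in the proof of Lemma 3.1.

Let $B$ be the unit ball of $S$, and normalize volume on $S$ by $\operatorname{vol}B=1$. A *body* is a compact convex set $K=-K\subset B$ of positive volume. A body of volume $\omega$ contains $c\omega B$. Indeed, a body that does not contain $tB$ lies in a slab of width $Ct$, and so has volume at most $Ct$.

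A *shape* is a matrix $P$ with $|\det P|=1$. In the coordinates $z=Py$, a question $(v,x)$ tests on which side of a hyperplane with normal $P^TH^Tv$ the solution lies. The tilt of this hyperplane under perturbations from $K$ is measured by

$$\chi_P(v)=\max_{\Delta\in K}\frac{\operatorname{dist}\big(P^T\Delta^Tv,\ \mathbb R\,P^TH^Tv\big)}{\|P^TH^Tv\|}. \tag{3.2}$$

For a given shape, some questions may have almost no tilt. The next lemma finds a shape for which every permitted question has a substantial tilt. This is the only place in the lower bound where the three problems differ. In Problem C we put a set of directions in isotropic position, an idea familiar from Forster's work [4].

**Lemma 3.1.** *For every $H\in\mathscr H$ and every body $K$ of volume $\omega$, there is a shape $P$ with $\|P\|,\|P^{-1}\|\le C\omega^{-C}$ such that*

$$\chi_P(v)\ge c\,\omega^{1/d}\quad\text{for every permitted }v. \tag{3.3}$$

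**Proof.** *Problems A and B.* Consider the linear forms $\ell_{ij}(\Delta)=(\Delta H^{-1})_{ij}$ on $S$, and put $w_{ij}=\max_K|\ell_{ij}|$. If $P$ is a multiple of $H^{-1}\operatorname{diag}(s_1,\dots,s_n)$ with all $s_i>0$, then

$$\chi_P(e_i)\ge\max_{j\ne i}\,w_{ij}s_j/s_i. \tag{3.4}$$

We define a set $\mathscr B$ of $d$ ordered pairs. In Problem B it contains both orientations of every edge. In Problem A it contains both orientations of each edge of a fixed spanning tree, and one orientation of every other edge. Let $\mathscr B'$ be the set of reversed pairs. We claim that for $H=H_0$ and small $\tau$, each of $\mathscr B$ and $\mathscr B'$ indexes a basis of the dual space of $S$.

In Problem B, $\frac{1+\kappa}2\ell_{ij}(\Delta)\to\Delta_{ij}$ as $\tau\to0$, which proves the claim. In Problem A write

$$\Delta=Z+\tau^{-1}\operatorname{diag}(t_1,\dots,t_n),$$

where $Z$ has zero diagonal and $t_1=0$. In these variables $\frac{1+\kappa}2\ell_{ij}\to Z_{ij}-t_i$ on every edge. Suppose that the limiting forms vanish on $\mathscr B$, or on $\mathscr B'$. Then $t_i=Z_{ij}=t_j$ along the tree. Hence all $t_i$ vanish, and then $Z=0$. This proves the claim.

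Fix such a $\tau$. For a sufficiently small ball $\mathscr H$, the determinants of both bases stay bounded away from zero. Enclosing $K$ in the corresponding parallelepipeds gives

$$\omega\le C\prod_{(i,j)\in\mathscr B}w_{ij},\qquad\omega\le C\prod_{(i,j)\in\mathscr B}w_{ji}.$$

Hence some edge $\{i,j\}$ has $\lambda:=\sqrt{w_{ij}w_{ji}}\ge c\omega^{1/d}$. Also $c\omega\le w_{kl}\le C$ for both orientations of every edge, since $c\omega B\subset K\subset B$.

Put $s_i=\sqrt{w_{ij}}$ and $s_j=\sqrt{w_{ji}}$. Define the remaining values successively: if a vertex $k$ without a value has a neighbour $l$ with a value, put $s_k=w_{kl}s_l/\lambda$. Since $G$ is connected, all vertices receive values. By (3.4), $\chi_P(e_k)\ge\lambda$ for every $k$. All ratios of the $s_k$ are at most $C\omega^{-C}$, as required.

*Problem C.* Replace $\Delta$, $v$ and $P$ by $H^{-1/2}\Delta H^{-1/2}$, $H^{1/2}v$ and a multiple of $H^{1/2}P$. This preserves (3.2) and changes volumes and norms by bounded factors. So we may assume that $H=I$.

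Let $K\supset\rho B$, where $\rho=c\omega\le1$. Put $R=2n\ln(n/\rho)$ and $\lambda=c_0\omega^{1/d}$, with $c_0\le1$ to be chosen. We look for $P=e^X$ with $X$ in the ball $\mathscr X$ of traceless symmetric matrices of Frobenius norm at most $R$. All these shapes satisfy the required norm bounds.

Call a unit vector $u$ *cheap at $X$* if

$$\operatorname{dist}(e^X\Delta e^{-X}u,\mathbb Ru)\le\lambda\quad\text{for all }\Delta\in K.$$

With $v=e^{-X}u$, this says that $\chi_P(v)\le\lambda$. Suppose, for a contradiction, that there is a cheap vector at every $X\in\mathscr X$.

First let $X$ lie on the boundary of $\mathscr X$. Work in an orthonormal eigenbasis of $X$, with eigenvalues $\xi_1\ge\dots\ge\xi_n$. Since the trace is zero, $\xi_1\ge R/n$. Let $u$ be cheap and put $v=e^{-X}u$. A multiple of a reflection gives $\Delta\in\rho B$ with $\Delta v=\rho\|v\|e_1$. Thus, for $j\ge2$,

$$1\ge\lambda\ge\rho\,\|v\|\,e^{\xi_1}\sqrt{1-u_1^2}\ge\rho\,e^{\xi_1-\xi_j}u_j^2.$$

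It follows that $\sum_ju_j^2e^{\xi_1-\xi_j}\le n/\rho$. By Jensen's inequality,

$$\langle Xu,u\rangle\ge\xi_1-\ln(n/\rho)>0. \tag{3.5}$$

Now put

$$\Gamma(X)=\operatorname{conv}\{uu^T-I/n:\ u\text{ is cheap at }X\},\qquad\mathscr Y=\operatorname{conv}\{uu^T-I/n:\ \|u\|=1\}.$$

Let $\pi$ be the nearest-point projection onto $\mathscr X$ in the Frobenius norm. Kakutani's theorem [8] states that a correspondence from a nonempty compact convex set in Euclidean space to itself, with closed graph and nonempty convex values, has a fixed point. It applies to

$$(X,Y)\mapsto\{\pi(X-Y)\}\times\Gamma(X)\quad\text{on }\mathscr X\times\mathscr Y.$$

At a fixed point, either $Y=0$, or $X$ is on the boundary and $Y$ is a negative multiple of $X$. The second case is impossible, since (3.5) gives $\operatorname{tr}(XY)>0$.

Hence, at some $X$, the matrix $I/n$ is a convex combination of matrices $uu^T$ with $u$ cheap. By the Cauchy–Binet formula, $n$ of these vectors form a matrix $V=[u^1,\dots,u^n]$ with $|\det V|\ge n^{-n/2}$. In particular $\|V^{-1}\|\le C$.

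The $n$ linear forms $\Delta\mapsto\langle e^X\Delta e^{-X}u^l,u^l\rangle$ vanish on a subspace $S_0\subset S$ of dimension $d$. For $\Delta\in K\cap S_0$, cheapness gives $\|e^X\Delta e^{-X}u^l\|\le\lambda$ for every $l$. Therefore $\|e^X\Delta e^{-X}\|\le C\lambda$. Since $\Delta$ is symmetric, its norm equals its spectral radius, and so $\|\Delta\|\le C\lambda$.

Half the difference of two points in a section of $K$ parallel to $S_0$ belongs to $K\cap S_0$. Every such section thus has diameter at most $C\lambda$. Fubini's theorem gives

$$\omega\le C\lambda^d=Cc_0^d\,\omega,$$

where $C$ does not depend on $c_0$. This is a contradiction for small $c_0$. $\square$

## 4. A lower bound on the number of signs

In this section all answers are exact. We need two standard facts about convex sets. The sets in the second are the regions of Macbeath [10].

**Lemma 4.1.** (i) *Let $K$ be a body and $\ell$ a linear form with $\max_K|\ell|=a>0$. Then the part of $K$ on which $|\ell|\le t$ has volume at most $(\nu t/a)\operatorname{vol}K$.*

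(ii) *Let $F$ be a compact convex set of positive volume in a translate of $S$, and let $0<\theta<1$. For all $H$ in a subset of $F$ of relative volume $(1-\theta)^\nu$,*

$$\operatorname{vol}\{\Delta:\ H\pm\Delta\in F\}\ge(\theta/\nu)^\nu\operatorname{vol}F.$$

**Proof.** (i) By the Brunn–Minkowski theorem and symmetry, the section $\ell=0$ has the largest volume among the parallel sections of $K$. Compare the slab with the two cones over this section whose vertices satisfy $\ell=\pm a$.

(ii) Place the centroid of $F$ at the origin. Then $-F\subset\nu F$ (see [3]). If $H\in(1-\theta)F$ and $\Delta\in(\theta/\nu)F$, then $\pm\Delta\in\theta F$, so $H\pm\Delta\in F$. $\square$

Consider a deterministic method that asks exactly $T\le(n+1)b$ questions. Let $(v_t,x_t)$ be the questions it asks on the mapping (3.1), and put

$$M(H,z)=\big\{\Delta\in B:\ |\langle v_t,\Delta(x_t-z)\rangle|\le|\langle v_t,H(x_t-z)\rangle|,\ \ 1\le t\le T\big\}. \tag{4.1}$$

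Apart from ties, these are the perturbations that can be added to $H$ or subtracted from it without changing any answer. The next lemma shows that a successful method makes this set small, whether or not it tries to.

**Lemma 4.2.** *For every $\alpha>0$ there are $\Lambda\ge1$ and $b_0$, independent of the method, with the following property. If $b\ge b_0$, $H\in\mathscr H$ and $z$ is uniform in $[0,1]^n$, then*

$$\Pr\big[\text{the method succeeds and }\operatorname{vol}M(H,z)>(\Lambda/b)^d\big]\le\alpha.$$

**Proof.** We reveal $z$ gradually to an observer who knows $H$. The observer has no influence on the method.

A *cell* of shape $P$ and depth $a$ is the image under $P$ of a half-open dyadic cube of side $2^{-a}$. Its volume is $2^{-na}$. The observer keeps a cell $Q\ni z$ and a body $K$ such that $M(H,z')\subset K$ for all $z'\in Q$. Initially $Q=[0,1)^n$ and $K=B$.

At each move, $Q$ is partitioned into cells, up to a null set, in a way determined by the past. The cell containing $z$ is revealed and becomes the new $Q$. Thus $z$ is always conditionally uniform in $Q$.

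Let $t(Q)$ be the largest $t$ such that the first $t$ answers are the same for all points of $Q$. This number never decreases. The observer stops when

$$\operatorname{vol}K\le(\Lambda/b)^d\qquad\text{or}\qquad t(Q)=T. \tag{4.2}$$

The process consists of phases, during each of which $K$ is fixed. We also fix a large integer $J$, and write $C_J,c_J$ for constants that may depend on it.

*The start of a phase.* Let $\omega=\operatorname{vol}K>b^{-d}$. Take the shape $P$ of Lemma 3.1, and let $\lambda=c\omega^{1/d}\le1$ be the lower bound in (3.3). Reveal the largest cell of shape $P$ that contains $z$ and lies in $Q$.

The old and new shapes and their inverses have norms at most $b^C$. If the depth increases by more than $l$, then $z$ lies within relative distance $b^C2^{-l}$ of the boundary of the old cube. This has probability at most $Cb^C2^{-l}$. The expected increase in depth is therefore $O(\log b)$.

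The rest of the phase consists of trials. In each trial we use coordinates $y$, obtained from $P^{-1}z$ by translation and scaling, in which $Q$ is the unit cube. Let $y^0$ be its centre.

Follow the method on the input $y^0$ through the $J$ questions after the first $t(Q)$, or to the end if fewer remain. Let $\Pi_1,\Pi_2,\dots$ be their hyperplanes, and put

$$\varrho_0=\tfrac12,\qquad\varrho_l=\min\{\varrho_{l-1},\operatorname{dist}(y^0,\Pi_l)\}.$$

All points of the open ball of radius $\varrho_l$ about $y^0$ give the same first $t(Q)+l$ answers. There are two cases.

*A trial of the first kind.* Suppose that all $\varrho_l\ge\frac14$. Reveal the subcube of side $2^{-l_0}$ containing $y$, where $l_0$ is the least integer with $\sqrt n\,2^{-l_0}<\frac14$. With probability at least $2^{-nl_0}$ this subcube touches $y^0$. In that event $t(Q)$ increases by at least $J$ or reaches $T$.

This event can occur at most $T/J+1$ times in the whole process. Hence the expected total depth added by trials of the first kind is at most

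$$C(T/J+1), \tag{4.3}$$

where $C$ does not depend on $J$.

*A trial of the second kind.* Otherwise, some $l$ has $\varrho_l\le\varrho_{l-1}-\beta$, where $\beta=1/(4J)$. Let $\Pi=\Pi_l$, let $(v,x)$ be its question, and let $\bar y$ be the point of $\Pi$ nearest to $y^0$. The open ball of radius $\beta$ about $\bar y$ lies in $Q$. Every point of this ball leads the method to ask $(v,x)$.

For a matrix $\Delta$, let $\psi_\Delta(y)$ be $\langle v,\Delta(x-z)\rangle$, written in the coordinates $y$ and divided by the positive constant that makes

$$|\psi_H(y)|=\operatorname{dist}(y,\Pi).$$

The function $\psi_\Delta(y)$ is affine in $y$ and linear in $\Delta$. For $\Delta\in B$, its Lipschitz constant in $y$ is at most $\|P\|\|P^{-1}\|\le b^C$.

By (3.3), there is $\Delta^*\in K$ such that the component of $\nabla\psi_{\Delta^*}$ parallel to $\Pi$ has length at least $\lambda$. Since $K=-K$, we may assume that $\psi_{\Delta^*}(\bar y)\ge0$. Move a distance $\beta/4$ from $\bar y$ in the direction of this component. Let $\mathscr D\subset\Pi$ be the $(n-1)$-dimensional ball of radius $\beta/8$ about the resulting point. Then $\psi_{\Delta^*}\ge\beta\lambda/8$ on $\mathscr D$.

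Choose a unit normal $e$ to $\Pi$ along which $\psi_{\Delta^*}$ does not decrease, and put

$$\mu=\frac{\beta\lambda}{32\nu},\qquad\Omega=\{y'+se:\ y'\in\mathscr D,\ 0\le s\le\mu\}.$$

Every $y\in\Omega$ leads to the question $(v,x)$ and satisfies

$$|\psi_H(y)|\le\mu,\qquad\psi_{\Delta^*}(y)\ge4\nu\mu. \tag{4.4}$$

Let $l_1$ be the least integer with $\sqrt n\,2^{-l_1}\le\mu/4$. Reveal the dyadic subcubes containing $y$ one level at a time. End the trial on reaching level $l_1$, or earlier if the current subcube is at distance more than $\mu$ from $\Pi$. For $j<l_1$, the probability of continuing beyond level $j$ is at most $C(2^{-j}+\mu)\le C2^{-j}$. So the expected increase in depth is at most $C$.

The trial is a *hit* if it reaches level $l_1$ and the last subcube lies in $\Omega$. This certainly happens if $y=y'+se$, where $y'$ lies in the ball concentric with $\mathscr D$ of half its radius and $\mu/4\le s\le3\mu/4$. Thus

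$$\Pr[\text{hit}\mid\text{past}]\ge c\beta^{n-1}\mu\ge c_J\,\omega^{1/d}. \tag{4.5}$$

If there is no hit, the next trial begins.

*The end of a phase.* After a hit, reveal $O(\log b)$ further levels, so that every $\psi_\Delta$ with $\Delta\in B$ varies by at most $\mu$ on the new cell. Let $y^1$ be the centre of this cell, and replace $K$ by

$$K^+=\{\Delta\in K:\ |\psi_\Delta(y^1)|\le2\mu\}.$$

By (4.1) and the first inequality of (4.4), $K^+$ contains $M(H,z')$ for every $z'$ in the new cell. By the second inequality of (4.4) and Lemma 4.1(i),

$$\operatorname{vol}K^+\le\tfrac12\operatorname{vol}K.$$

A new phase now begins, unless (4.2) holds.

*The total depth.* The volumes $\omega$ in successive phases decrease by a factor of at least two, and they all exceed $(\Lambda/b)^d$. So there are $O(\log b)$ phases, and the sum of $\omega^{-1/d}$ over all phases is at most $Cb/\Lambda$.

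By (4.5), the conditional expected number of trials of the second kind in a phase is at most $C_J\omega^{-1/d}$. Together with (4.3), this shows that the process stops almost surely, with expected final depth at most

$$C(b/J+1)+C_J\,b/\Lambda+C_J\log^2b.$$

Choose $J$, then $\Lambda$, then $b_0$, so that this is at most $\alpha b/4$. By Markov's inequality, the final depth exceeds $b/2$ with probability at most $\alpha/2$.

If the process stops by the first condition in (4.2), then $\operatorname{vol}M(H,z)\le(\Lambda/b)^d$. Suppose that it stops by the second condition, at depth at most $b/2$. Then the output is constant on a cell of volume at least $2^{-nb/2}$. The conditional probability of success is at most $C\varepsilon^n2^{nb/2}=C2^{-nb/2}$, which is below $\alpha/2$ for large $b$. The lemma follows. $\square$

**Theorem 4.3.** *Consider any of Problems A, B and C, and let $0<p\le1$. Suppose that a randomized method asks at most $T$ questions and succeeds with probability at least $p$ on every mapping (3.1). Then, for sufficiently small $\varepsilon$,*

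$$T\ge n\log_2(1/\varepsilon)+d\log_2\log_2(1/\varepsilon)-C_p,$$

*where $C_p$ depends only on $n$, $\kappa$ and $p$.*

**Proof.** We may assume that $T\le(n+1)b$ and that exactly $T$ questions are asked. Let $(H,z)$ be uniform in $\mathscr H\times[0,1]^n$. By fixing the random choices of the method, we obtain a deterministic method that succeeds with probability at least $p$.

A string of answers $\sigma\in\{-1,1\}^T$ determines the questions and the output. For fixed $z$, let $F_\sigma(z)$ be the set of $H\in\mathscr H$ that produce $\sigma$. This set is convex, since each answer imposes a linear inequality on $H$.

Let $H\in F_\sigma(z)$, and suppose that $H+\Delta$ and $H-\Delta$ both belong to the closure of $F_\sigma(z)$. Then $\|\Delta\|\le1$, and

$$\sigma_t\langle v_t,(H\pm\Delta)(x_t-z)\rangle\ge0\quad\text{for all }t.$$

Hence $\Delta\in M(H,z)$.

Conditionally on $z$ and $\sigma$, the matrix $H$ is uniform in $F_\sigma(z)$. Apply Lemma 4.1(ii) with $(1-\theta)^\nu=1-p/4$. With probability at least $1-p/4$,

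$$\operatorname{vol}F_\sigma(z)\le C_p\operatorname{vol}M(H,z).$$

Now apply Lemma 4.2 with $\alpha=p/4$. With probability at least $p/2$, the method succeeds and

$$\operatorname{vol}F_\sigma(z)\le C_p\,b^{-d}. \tag{4.6}$$

For a fixed string $\sigma$, success confines $z$ to a ball of radius $\varepsilon$. By Fubini's theorem, the probability of producing $\sigma$, succeeding and satisfying (4.6) is at most $C_p\varepsilon^nb^{-d}$. Summing over the strings gives

$$p/2\le2^T\,C_p\,\varepsilon^n\,b^{-d},$$

which is the assertion. $\square$

**Remark 4.4.** For each question in the finite decision tree, the set of $(H,z)$ that produce a tie has measure zero. The theorem therefore remains true if ties are reported as a third answer.

Theorems 2.2 and 4.3 together prove (1.2) for all three problems. Solving (1.2) for $\varepsilon$ gives (1.3).

## 5. Finite differences and applications

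The finite-difference scheme of [6, Section 4] obtains its gradient signs from forward differences of $f$. Our results extend to this information, and to arbitrary comparisons of function values.

**Corollary 5.1.** *Let $\nabla f\in\mathscr F$.*

(i) *If the available information consists of the signs of $f(x+he_i)-f(x)$, with $x$, $i$ and $h\ne0$ chosen by the method, then the least number of signs is given by (1.2) with $d=m+n-1$.*

(ii) *If $G$ is complete and the information consists of the signs of $f(x')-f(x)$ for arbitrary pairs of points, then it is given by (1.2) with $d=n(n-1)/2$.*

**Proof.** For a unit vector $v$ and $h>0$,

$$\left|\frac{f(x+hv)-f(x)}h-\langle v,\nabla f(x)\rangle\right|\le\frac{\kappa h}2.$$

With $h=c\varepsilon$, one comparison therefore answers a question within the tolerance of Theorem 2.2. Conversely, for a quadratic function,

$$f(x')-f(x)=\big\langle x'-x,\ \nabla f\big(\tfrac12(x+x')\big)\big\rangle.$$

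So each comparison is one permitted question, up to a known sign and ties. Theorem 4.3 and Remark 4.4 apply. $\square$

The coefficients for the most common cases are collected in Table 1.

**Table 1.** The coefficient $d$ in (1.2)

| Information | $d$ | $n=2$ | $n=3$ | $n=10$ |
|---|---|---|---|---|
| Coordinate signs, dense system | $n(n-1)$ | 2 | 6 | 90 |
| Coordinate signs, dense Hessian | $(n-1)(n+2)/2$ | 2 | 5 | 54 |
| Directional signs or comparisons, dense Hessian | $n(n-1)/2$ | 1 | 3 | 45 |
| Coordinate signs, tridiagonal Hessian | $2(n-1)$ | 2 | 4 | 18 |

**Example 5.2** (*Two variables*). With $T$ signs of partial derivatives, the optimal error is of order $T\,2^{-T/2}$. With $T$ comparisons of function values, it is of order $\sqrt T\,2^{-T/2}$. If the Hessian is supplied, it is of order $2^{-T/2}$.

**Example 5.3** (*The value of symmetry*). The coefficients of Problems B and A differ by $m-n+1$, which is the number of independent cycles of $G$. Thus, for a tridiagonal Jacobian, knowing that the system comes from an objective function saves only $O(1)$ signs. For a dense Jacobian it saves $\frac12(n-1)(n-2)\log_2b+O(1)$ signs.

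## 6. Concluding remarks

For smooth strongly convex functions of fixed dimension, we have determined up to an additive constant how many signs are needed to locate the minimizer. A method that uses signs alone can come within $O(\log\log(1/\varepsilon))$ signs of the counting bound. It cannot come closer than the second term of (1.2).

With coordinate signs, this term charges $\log_2\log_2(1/\varepsilon)$ for each independent parameter of the normalized Hessian. A free choice of directions removes exactly $n-1$ of these charges in the dense case, because it then suffices to learn a conjugate basis.

The results are asymptotic in $\varepsilon$. The additive constant of Algorithm 1 includes a grid search and has not been optimized, so we make no claim about its practical efficiency. The dependence of this constant on $n$ and $\kappa$ remains open. So does the value of $d$ for nonsymmetric sparsity patterns and for directional signs with a sparse Hessian.
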